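# EXACT DISTANCE ESTIMATES AND DIRECTIONAL STABILITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a constraint system $F(\sigma,x)\in Q$ in Banach spaces, with $Q$ closed and convex, we find the best possible upper estimate of the distance from a point to the solution set. The data are the value of $F$ at this point, a linear approximation, and bounds on the remainder, which is assumed to be the sum of a Lipschitzian mapping and a compact mapping with a convex growth bound. No regularity condition is imposed, and the estimate (which may be infinite) is exact for every choice of the data. We use it to strengthen the directional stability theorem of Arutyunov, Avakov and Izmailov. Under the hypotheses of that theorem, and in its region of validity, the distance to the solution set is asymptotically equal to the distance for the linearized system. An error bound also persists along certain approaches to nonregular directions, with an explicit extra factor that is not needed for polyhedral $Q$. An application to sensitivity theory is included.

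**Key words.** Constraint system, directional regularity, error bound, exact estimate, separating functional, sensitivity.

**AMS subject classifications.** 49J53, 49K40, 90C31.

## 1 Introduction. Separating Functionals

We work with real Banach spaces $X$ and $Y\ne\{0\}$, a nonempty closed convex set $Q\subset Y$, and a topological space $\Sigma$ of parameters. A mapping $F:\Sigma\times X\to Y$ gives rise to the solution sets
$$D(\sigma)=\{x\in X\mid F(\sigma,x)\in Q\}.$$
Our question is how large $\operatorname{dist}(x,D(\sigma))$ can be when only first-order information about $F$ is available. Below, $B_r(z)$ is the closed ball of radius $r$ around $z$, and $\inf\emptyset=+\infty$.

The classical answers are local. Fix $x_0\in D(\sigma_0)$, put $y_0=F(\sigma_0,x_0)$, and assume the following.

**(H)** $F$ is continuous at $(\sigma_0,x_0)$, the Fréchet derivative $\frac{\partial F}{\partial x}$ exists near this point, and this derivative is continuous at $(\sigma_0,x_0)$.

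Following Arutyunov, Avakov and Izmailov [2], call $\bar y\in Y$ a *regular direction* if
$$0\in\operatorname{int}\Big(y_0+\operatorname{im}\frac{\partial F}{\partial x}(\sigma_0,x_0)-\operatorname{cone}\{\bar y\}-Q\Big).\tag{1.1}$$
Their directional stability theorem [2, Theorem 2.1], which extends a result of [3], states that (H) and (1.1) imply the existence of $c,\delta>0$ such that
$$\operatorname{dist}(x,D(\sigma))\le c\operatorname{dist}(F(\sigma,x),Q)\tag{1.2}$$
for all $(\sigma,x)$ near $(\sigma_0,x_0)$ satisfying
$$F(\sigma,x)\in Q-\operatorname{cone}B_\delta(\bar y).\tag{1.3}$$
The case $\bar y=0$ is Robinson's stability theorem [20].

Subsequent work has mostly widened the class of mappings. Ioffe [12] placed directional regularity within regularity relative to a set. Ngai and Théra [17] expressed the exact modulus through slopes of the residual at nearby points, and gave coderivative conditions in Asplund spaces. Other directional and Hölder notions are studied in [9, 18, 8], and parametric systems in [10]. Recent covering theorems at singular points [13, 21] use conditions of higher order. We keep the convex setting of [2] and ask instead for an estimate that cannot be improved at any individual point. It is built from the functionals separating $F(\sigma,x)$ from $Q$.

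**Definition 1.1** Let $A:X\to Y$ be a bounded linear operator. For $y\in Y$ and $\mu\in Y^*$ put
$$v(y,\mu)=\inf_{q\in Q}\langle\mu,y-q\rangle,\qquad M(y)=\{\mu\in Y^*\mid\|\mu\|=1,\ v(y,\mu)>0\},$$
$$\alpha_A(y)=\inf_{\mu\in M(y)}\|A^*\mu\|,\qquad \lambda_A(y)=\inf\{\|\xi\|\mid y+A\xi\in Q\}.$$

The set $M(y)$ is nonempty exactly when $y\notin Q$, and $v(y,\mu)\le\operatorname{dist}(y,Q)$ for $\|\mu\|=1$. The number $\lambda_A(y)$ is the distance to the solution set of the linearized system.

**Definition 1.2** A *majorant* is a continuous convex function $\Omega:\mathbf R_+\to\mathbf R_+$ with $\Omega(0)=0$. For $l>0$, a mapping $\Phi:B_\rho(0)\subset X\to Y$ is an *$(l,\Omega)$-remainder* if $\Phi=g+h$, where

- $g(0)=0$, and $g$ is Lipschitz-continuous with some modulus strictly less than $l$;
- $h$ is continuous, its range is relatively compact, and $\|h(\xi)\|\le\Omega(\|\xi\|)$ for all $\xi\in B_\rho(0)$.

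The compactness requirement is automatic if $X$ or $Y$ is finite-dimensional. Hypothesis (H) corresponds to $\Omega=0$ and small $l$. For $y\notin Q$ and $l\ge0$, define
$$\varphi_\mu(r)=v(y,\mu)-r\|A^*\mu\|+lr+\Omega(r),\qquad r(\mu)=\inf\{r\ge0\mid\varphi_\mu(r)\le0\},$$
$$R=R(y,A;l,\Omega)=\sup_{\mu\in M(y)}r(\mu)\in(0,+\infty].\tag{1.4}$$

In Section 2 we prove the main result, Theorem 2.1: *among all systems with value $y\notin Q$, linear part $A$ and an $(l,\Omega)$-remainder, the supremum of the distances to the solution set equals $R$.* This holds for all $Q$, $A$, $y$, $l>0$ and $\Omega$. An example shows that, for every continuously differentiable nonlinear $\Omega$, compactness of $h$ cannot in general be replaced by a bound on its derivative.

In Section 3 we return to (H) and (1.1). Theorem 3.1 contains the theorem of [2] and strengthens it in two ways. It replaces (1.2) by a two-sided estimate whose sides are asymptotically equal on the region (1.3), and it applies on a larger region, which may approach nonregular directions. We also describe all sets of values of $F$ on which first-order data guarantee (1.2). For Lipschitz-continuous derivatives without compactness we do not obtain an exact formula, but we determine the solvability threshold up to a factor of 5. In Section 4 we sharpen a basic lemma of sensitivity theory.

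Several ideas used here have predecessors. The iteration in Section 2 descends from that of Graves [11]; see [6] for versions with convex constraints. Its device of accumulating weights until they sum to one resembles the method of resolving functions in pursuit games [5]. The splitting into a Lipschitzian and a compact part is due to Krasnosel'skii [14]. For finite-dimensional equations, existence theorems of Kantorovich type are related to topological boundary conditions in [1]; see also the fixed point arguments in [3, 21]. Rank-one perturbations are known to be extremal for the distance to irregularity [7, 15]. The closest semilocal results for inclusions are Robinson's extension of the Kantorovich theorem [19] and its refinement by Li and Ng [16], which we discuss in Section 3. To our knowledge, the exactness of (1.4) is new.

## 2 Exact Stability Theorem

We begin with a solvability result for convex multifunctions. Its hypothesis is tested on one functional at a time, and the test point may depend on the functional.

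**Proposition 2.1** *Let $\Psi:X\to2^Y$ have a closed convex graph, let $\rho,l>0$, and let $\Omega$ be a majorant. Suppose that for every $\mu\in Y^*$ with $\|\mu\|=1$,*
$$\inf\{\langle\mu,w\rangle+l\|\xi\|+\Omega(\|\xi\|)\mid \xi\in B_\rho(0),\ w\in\Psi(\xi)\}\le0.\tag{2.1}$$
*Then for every $(l,\Omega)$-remainder $\Phi$ on $B_\rho(0)$ there exists $\xi\in B_\rho(0)$ such that $0\in\Psi(\xi)+\Phi(\xi)$.*

**Proof.** If $0\in\Psi(0)$, take $\xi=0$. Otherwise, since the graph is closed, there is $\gamma>0$ such that $\|\xi\|+\|w\|\ge2\gamma$ whenever $w\in\Psi(\xi)$.

Write $\Phi=g+h$, where $g$ has Lipschitz modulus $l_0<l$. Replacing $l$ by $l-\nu$ and $\Omega(r)$ by $\Omega(r)+\nu r$, with $0<\nu<l-l_0$, preserves all the hypotheses. We may therefore assume that $\Omega(r)>0$ for $r>0$.

Put $\Lambda=\Omega(\rho)/\rho$. By convexity, $\Omega$ is nondecreasing and $\Omega(r)\le\Lambda r$ on $[0,\rho]$. The set
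$$Z=\{(\xi,w,r,\kappa)\mid w\in\Psi(\xi),\ \|\xi\|\le r\le\rho,\ \Omega(r)\le\kappa\le\Lambda r\}$$
is closed and convex, and it is nonempty by (2.1). Put $r_0=\gamma/(1+l+\Lambda)$, and choose $\varepsilon>0$ so that
$$l_0+\varepsilon/r_0\le l(1-\varepsilon/r_0).\tag{2.2}$$
In particular, $\varepsilon<r_0\le\gamma$.

*Step 1: a continuous approximate selection.* Let $P=B_l(0)\times B_1(0)\subset Y\times Y$. We claim that for each $(e,d)\in P$ some point of $Z$ satisfies
$$\|w+re+\kappa d\|<\varepsilon.\tag{2.3}$$
If not, the convex set $\{w+re+\kappa d\mid(\xi,w,r,\kappa)\in Z\}$ misses the open ball of radius $\varepsilon$ around $0$. By separation, there is $\mu$ with $\|\mu\|=1$ such that $\langle\mu,w+re+\kappa d\rangle\ge\varepsilon$ on $Z$. Taking $r=\|\xi\|$ and $\kappa=\Omega(\|\xi\|)$, we see that the infimum in (2.1) is at least $\varepsilon$. This contradiction proves the claim.

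For a fixed point of $Z$, inequality (2.3) defines a relatively open subset of $P$. For fixed $(e,d)$, it defines a convex subset of $Z$. A locally finite partition of unity on the metric space $P$ therefore gives a continuous mapping $\zeta:P\to Z$ such that $\zeta(e,d)$ satisfies (2.3) for all $(e,d)\in P$.

Every value $(\xi,w,r,\kappa)$ of $\zeta$ satisfies $\|w\|\le(l+\Lambda)r+\varepsilon$. Hence $\zeta$ is bounded. Also $2\gamma\le(1+l+\Lambda)r+\varepsilon$, so that $r\ge r_0$.

*Step 2: the Lipschitzian part.* Fix $d\in B_1(0)$. We construct numbers $t_k>0$ and values $\zeta^k=(\xi^k,w^k,r^k,\kappa^k)$ of $\zeta$ for $k=0,1,\dots$ (superscripts here are indices). Given these for all indices less than $k$, put
$$s_k=1-\sum_{j<k}t_j,\qquad u^k=\sum_{j<k}t_j\xi^j,\qquad z^k=g(u^k)+\sum_{j<k}t_j(w^j+\kappa^jd).$$
The induction hypothesis is
$$s_k>0,\qquad\|z^k\|\le l\varepsilon s_k.\tag{2.4}$$
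Note that $s_k>0$ ensures $u^k\in B_\rho(0)$, and that (2.4) holds for $k=0$. Assuming (2.4), define
$$e^k=\frac{z^k}{\varepsilon s_k}\in B_l(0),\qquad\zeta^k=\zeta(e^k,d),\qquad t_k=\frac{\varepsilon s_k}{r^k}.$$
Since $r_0\le r^k\le\rho$, we have
$$0<(1-\varepsilon/r_0)s_k\le s_{k+1}\le(1-\varepsilon/\rho)s_k.\tag{2.5}$$
Moreover, $z^k=t_kr^ke^k$, and therefore
$$z^{k+1}=g(u^{k+1})-g(u^k)+t_k(w^k+r^ke^k+\kappa^kd).$$
Using (2.3), (2.2) and (2.5), we obtain
$$\|z^{k+1}\|\le t_k(l_0r^k+\varepsilon)\le\varepsilon s_k(l_0+\varepsilon/r_0)\le l\varepsilon s_{k+1}.$$
This completes the induction.

By (2.5), $s_k\le(1-\varepsilon/\rho)^k$. Thus $\sum_kt_k=1$, and the series $\sum_kt_k\zeta^k$ converges uniformly with respect to $d\in B_1(0)$. By induction, each of its terms depends continuously on $d$. Hence its sum $(\hat\xi(d),\hat w(d),\hat r(d),\hat\kappa(d))$ is continuous in $d$. This sum is a limit of convex combinations of the points $\zeta^k$, so it belongs to $Z$, and $\hat r(d)\ge r_0$. Since $z^k\to0$,
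$$g(\hat\xi(d))+\hat w(d)+\hat\kappa(d)d=0.\tag{2.6}$$

*Step 3: the compact part.* We have
$$\hat\kappa(d)\ge\Omega(\hat r(d))\ge\max\{\Omega(r_0),\|h(\hat\xi(d))\|\},\qquad\Omega(r_0)>0.$$
Consequently, $d\mapsto h(\hat\xi(d))/\hat\kappa(d)$ is a continuous mapping of $B_1(0)$ into itself, with relatively compact range. By Schauder's theorem it has a fixed point $d$. For this $d$, (2.6) reads $\hat w(d)+\Phi(\hat\xi(d))=0$, where $\hat w(d)\in\Psi(\hat\xi(d))$. ■

We can now prove the main theorem. No base point or regularity condition appears in it.

**Theorem 2.1** *Let $Q$ be nonempty, closed and convex, let $y\in Y\setminus Q$, and let $A:X\to Y$ be a bounded linear operator. Let $l>0$, let $\Omega$ be a majorant, and define $R$ by (1.4).*

*(a) Suppose that $R<+\infty$, that $F(\sigma,x)=y$, and that $\xi\mapsto F(\sigma,x+\xi)-y-A\xi$ is an $(l,\Omega)$-remainder on $B_R(0)$. Then $D(\sigma)\cap B_R(x)\ne\emptyset$. In particular,*
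$$\operatorname{dist}(x,D(\sigma))\le R.$$

*(b) For every $\rho\in(0,R)$ there exist $x^*\in X^*$ and $e\in Y$ of norm at most one, and $b\in[0,l)$, such that the mapping*
$$\Phi(\xi)=\big(\Omega(|\langle x^*,\xi\rangle|)-b\langle x^*,\xi\rangle\big)e$$
*satisfies $y+A\xi+\Phi(\xi)\notin Q$ for all $\xi\in B_\rho(0)$. This mapping is an $(l,\Omega)$-remainder on every ball centered at $0$.*

**Proof.** (a) Put $\Psi(\xi)=y+A\xi-Q$, and let $\|\mu\|=1$. The infimum of $\langle\mu,A\xi\rangle$ over $B_r(0)$ is $-r\|A^*\mu\|$, and $\Omega$ is nondecreasing. Hence the left-hand side of (2.1), with $\rho=R$, does not exceed $\varphi_\mu(r)$ for any $r\in[0,R]$.

If $\mu\notin M(y)$, then $\varphi_\mu(0)\le0$. If $\mu\in M(y)$, then $r(\mu)\le R$, and $\varphi_\mu(r(\mu))\le0$ by continuity. Thus (2.1) holds, and Proposition 2.1 gives the assertion.

(b) Choose $\mu\in M(y)$ with $r(\mu)>\rho$, and write $v=v(y,\mu)$, $a=\|A^*\mu\|$. The function $\varphi_\mu$ is positive on the compact interval $[0,\rho]$. Hence there is $\theta\in(0,1)$ such that
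$$v-ar+\theta^2lr+\theta\,\Omega(r)>0\qquad\forall\,r\in[0,\rho].\tag{2.7}$$
Take $e$ and $x^*$ of norm at most one with $\langle\mu,e\rangle=\theta$ and $A^*\mu=ax^*$. Put $b=\min\{\theta l,a/\theta\}$.

For $\xi\in B_\rho(0)$, $s=|\langle x^*,\xi\rangle|\le\rho$ and $q\in Q$, we obtain
$$\langle\mu,y+A\xi+\Phi(\xi)-q\rangle\ge v-\max\{a-\theta^2l,0\}\,s+\theta\,\Omega(s).$$
The right-hand side is positive by (2.7) if $a\ge\theta^2l$, and it is at least $v>0$ otherwise. Hence $y+A\xi+\Phi(\xi)\notin Q$.

Finally, the linear part of $\Phi$ has norm less than $l$. The other part has a one-dimensional range and is bounded in norm by $\Omega(\|\xi\|)$. ■

For $\Omega=0$, the mappings in (b) are linear. Thus nonlinear Lipschitzian perturbations are no worse than linear perturbations of rank one. A quadratic majorant gives the following criterion.

**Corollary 2.1** *Let $y\notin Q$ and $L>0$. Consider all differentiable $G:X\to Y$ with $G(0)=y$, $G'(0)=A$, and $G'$ Lipschitz-continuous with modulus $L$. If each of them takes a value in $Q$, then*
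$$2Lv(y,\mu)\le\|A^*\mu\|^2\qquad\forall\,\mu\in M(y).\tag{2.8}$$
*If $\dim X<\infty$, the converse holds as well, and under (2.8)*
$$\sup_G\operatorname{dist}(0,G^{-1}(Q))=\sup_{\mu\in M(y)}\frac{2v(y,\mu)}{\|A^*\mu\|+\sqrt{\|A^*\mu\|^2-2Lv(y,\mu)}}.\tag{2.9}$$

**Proof.** Suppose that (2.8) fails for some $\mu$. With $v$, $a$, $x^*$ and $e$ as in the proof of Theorem 2.1(b), take $\theta<1$ such that $2\theta Lv>a^2$, and put
$$G(\xi)=y+A\xi+\frac L2\langle x^*,\xi\rangle^2e.$$
For $q\in Q$ and $s=\langle x^*,\xi\rangle$, we have $\langle\mu,G(\xi)-q\rangle\ge v+as+\theta Ls^2/2>0$. So $G$ has no values in $Q$.

Now assume (2.8) and $\dim X<\infty$, and put $\Omega(r)=Lr^2/2$. The right-hand side of (2.9) is $R=R(y,A;0,\Omega)$, and $R\le\|A\|/L$. For $\eta>0$, let $Q_\eta=\{q\mid\operatorname{dist}(q,Q)\le\eta\}$. Replacing $Q$ by $Q_\eta$ lowers $v(y,\mu)$ by $\eta$ when $\|\mu\|=1$. Hence $\Psi(\xi)=y+A\xi-Q_\eta$ satisfies (2.1) with $\rho=R$ and $l=\eta/R$.

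Apply Proposition 2.1 with $g=0$ and $h=G-y-A$. It gives $\xi_\eta\in B_R(0)$ with $G(\xi_\eta)\in Q_\eta$. Any accumulation point of $\xi_\eta$ as $\eta\to0$ belongs to $G^{-1}(Q)\cap B_R(0)$. The reverse inequality in (2.9) follows from the construction in Theorem 2.1(b), which applies with $l=b=0$. ■

One may ask whether compactness of $h$ can be replaced by the condition $\|h'(\xi)\|\le\Omega'(\|\xi\|)$. For linear $\Omega$ it can: include $h$ in $g$ and increase $l$ by the slope of $\Omega$, which leaves $R$ unchanged. For every other continuously differentiable majorant, it cannot.

**Example 2.1** Let $\Omega$ be continuously differentiable and not linear. Then $\Omega(s_1)/s_1<\Omega'(s_1)$ for some $s_1>0$. Choose $s_0\in(0,s_1)$ and numbers $a,b$ with
$$\Omega(s_1)/s_1<a<b<\Omega'(s_0).$$
Choose $r>s_1$ and $l>0$ with $lr+\Omega(r)\le ar$, and choose $K$ with $K(r-s_1)\ge ar$.

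Let $X=Y=\mathbf R\times C[-1,1]$ with the maximum norm, $Q=\{0\}$, $A(s,u)=(Ks,au)$ and $y=(-Ks_1,0)$. For $\mu=(\mu_1,\mu_2)$ with $|\mu_1|+\|\mu_2\|=1$,
$$r\|A^*\mu\|-v(y,\mu)\ge K(r-s_1)|\mu_1|+ar\|\mu_2\|\ge ar\ge lr+\Omega(r).$$
Therefore $R\le r$.

Take a smooth function $\chi:\mathbf R\to[0,1]$ with bounded derivative, vanishing on $(-\infty,s_0]$, and with $\chi(s_1)=1$. Take $\varepsilon>0$ with $b+3\varepsilon b\sup|\chi'|\le\Omega'(s_0)$. Define
$$h(s,u)=\Big(0,\ \tau\mapsto\varepsilon b\,\chi(s)\big(2\tau-\sin(u(\tau)/\varepsilon)\big)\Big).$$
The mapping $h$ is smooth and $h(0)=0$. Its derivative vanishes for $s\le s_0$ and has norm at most $\Omega'(s_0)$ everywhere. Thus $\|h'(\xi)\|\le\Omega'(\|\xi\|)$ and $\|h(\xi)\|\le\Omega(\|\xi\|)$.

Nevertheless, the equation $y+A\xi+h(\xi)=0$ has no solution. A solution would have $s=s_1$, and $w=u/\varepsilon$ would satisfy
$$p(w(\tau))=-2b\tau,\qquad\text{where } p(w)=aw-b\sin w.$$
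Then $w$ is injective and $w(-1)>0>w(1)$. Being continuous, $w$ is strictly decreasing. Hence $p$ is increasing on $[w(1),w(-1)]$, contrary to $p'(0)=a-b<0$.

## 3 Directional Stability

We first specialize Theorem 2.1 to $\Omega=0$ and add a lower estimate.

**Proposition 3.1** *Let $y\notin Q$ and $\alpha=\alpha_A(y)>0$. Then $\lambda=\lambda_A(y)$ satisfies*
$$\lambda=\sup_{\mu\in M(y)}\frac{v(y,\mu)}{\|A^*\mu\|}\le\frac{\operatorname{dist}(y,Q)}{\alpha}.\tag{3.1}$$
*Suppose also that $F(\sigma,x)=y$, and that $F(\sigma,\cdot)-A$ is Lipschitz-continuous on $B_\rho(x)$ with modulus $\theta\alpha$, where $\theta\in[0,1)$ and $\rho>\lambda/(1-\theta)$. Then*
$$\frac{\lambda}{1+\theta}\le\operatorname{dist}(x,D(\sigma))\le\frac{\lambda}{1-\theta}.\tag{3.2}$$

**Proof.** Denote the supremum in (3.1) by $m$. Clearly $0<m\le\operatorname{dist}(y,Q)/\alpha$. We first prove the second assertion with $m$ in place of $\lambda$.

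Let $\theta'\in(\theta,1)$, $l=\theta'\alpha$ and $\Omega=0$. For $\mu\in M(y)$,
$$r(\mu)=\frac{v(y,\mu)}{\|A^*\mu\|-\theta'\alpha}\le\frac m{1-\theta'}.$$
For $\theta'$ close to $\theta$, the right-hand side is less than $\rho$, so Theorem 2.1(a) applies. Letting $\theta'\to\theta$ gives the upper estimate.

If $z\in D(\sigma)\cap B_\rho(x)$ and $\mu\in M(y)$, then
$$v(y,\mu)\le\langle\mu,y-F(\sigma,z)\rangle\le(\|A^*\mu\|+\theta\alpha)\|z-x\|\le(1+\theta)\|A^*\mu\|\,\|z-x\|.$$
Hence $\|z-x\|\ge m/(1+\theta)$. Points outside $B_\rho(x)$ satisfy this inequality too, because $\rho>m$. This proves the lower estimate.

Applying both estimates to the mapping $z\mapsto y+A(z-x)$, with $\theta=0$, gives $\lambda=m$. ■

Whenever (H) is assumed below, we put
$$A=\frac{\partial F}{\partial x}(\sigma_0,x_0),\qquad\omega(\sigma,r)=\sup_{z\in B_r(x_0)}\Big\|\frac{\partial F}{\partial x}(\sigma,z)-A\Big\|.$$
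Then $\omega(\sigma,r)\to0$ as $(\sigma,r)\to(\sigma_0,0)$. We call $Q$ *polyhedral* if it is an intersection of finitely many closed half-spaces.

**Theorem 3.1** *Let $Q$ be closed and convex, let $x_0\in D(\sigma_0)$, and assume (H) and (1.1). Then there exist a neighborhood $U$ of $\sigma_0$ and numbers $\varepsilon,\delta,c>0$ with the following property. Let $(\sigma,x)\in U\times B_\varepsilon(x_0)$ and $y=F(\sigma,x)$. Suppose that for some $\xi\in B_\varepsilon(0)$ and $t>0$,*
$$y+A\xi\in Q-tB_\delta(\bar y),\tag{3.3}$$
$$\theta:=c\Big(1+\frac{\|\xi\|}t\Big)\,\omega\Big(\sigma,\ \|x-x_0\|+3\max\{\|\xi\|,\,c\operatorname{dist}(y,Q)\}\Big)\le\frac12.\tag{3.4}$$
*Then (3.2) holds with this $\theta$ and with $\lambda=\lambda_A(y)$, and*
$$\lambda\le c\Big(1+\frac{\|\xi\|}t\Big)\operatorname{dist}(y,Q).\tag{3.5}$$
*If $Q$ is polyhedral, then also $\lambda\le H\operatorname{dist}(y,Q)$, where $H$ depends only on $A$ and $Q$.*

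**Proof.** We use the generalized open mapping theorem [4, Theorem 2.70]. It states that if a multifunction between Banach spaces has a closed convex graph, and $0$ is interior to its range, then $0$ is interior to the image of any ball centered at a preimage of $0$.

Apply this theorem at $(0,0)$ to $(u,\tau)\mapsto y_0+Au-\tau\bar y-Q$, defined for $\tau\ge0$. By (1.1), there is $\gamma>0$ such that
$$B_{4\gamma}(0)\subset y_0+AB_1(0)-[0,1]\bar y-Q.\tag{3.6}$$
Put $\delta=\gamma$ and $c=1/(2\gamma)$. By (H), we can choose $U$ and $\varepsilon$ so that $\|y-y_0\|\le\gamma$, and so that $F(\sigma,\cdot)$ is differentiable on the ball involved in (3.4).

If $y\in Q$, there is nothing to prove. Otherwise take $\mu\in M(y)$, and write $v=v(y,\mu)$, $a=\|A^*\mu\|$ and $s_+=\max\{s,0\}$. Taking the infimum of $\mu$ over both sides of (3.6) gives
$$-4\gamma\ge v(y_0,\mu)-a-\langle\mu,\bar y\rangle_+.$$
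Since $v(y_0,\mu)\ge v-\gamma>-\gamma$, it follows that $3\gamma\le a+\langle\mu,\bar y\rangle_+$.

By (3.3), $y+A\xi+t\eta\in Q$ for some $\eta\in B_\gamma(\bar y)$. Therefore
$$v\le-\langle\mu,A\xi+t\eta\rangle\le a\|\xi\|-t\langle\mu,\bar y\rangle+t\gamma.$$
Combining the last two inequalities, we obtain
$$\frac1c\le a+\frac{(a\|\xi\|-v)_+}t\qquad\forall\,\mu\in M(y).\tag{3.7}$$

Inequality (3.7) has two consequences. First,
$$\alpha_A(y)\ge\frac1{c(1+\|\xi\|/t)},\tag{3.8}$$
which gives (3.5) by (3.1). Second, for each $\mu\in M(y)$, either $v/a\le\|\xi\|$ or $a\ge1/c$. Thus (3.1) yields
$$\lambda\le m:=\max\{\|\xi\|,\,c\operatorname{dist}(y,Q)\}.$$

By the mean value theorem, (3.4) and (3.8), the mapping $F(\sigma,\cdot)-A$ is Lipschitz-continuous on $B_{3m}(x)$ with modulus $\theta\alpha_A(y)$. Since $3m>\lambda/(1-\theta)$, Proposition 3.1 gives (3.2).

Finally, let $Q=\{q\mid\langle b_i,q\rangle\le\beta_i,\ i=1,\dots,n\}$. Hoffman's lemma [4, Theorem 2.200] bounds the distance to the solution set of a consistent finite system of linear inequalities by a constant times the sum of the violations. The constant does not depend on the right-hand sides. Our linearized system $\langle A^*b_i,u\rangle\le\beta_i-\langle b_i,y\rangle$ is consistent, because $\lambda<\infty$. Its violations at $u=0$ are at most $\|b_i\|\operatorname{dist}(y,Q)$. This proves the last assertion. ■

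For $\xi=0$, condition (3.3) is (1.3), apart from the trivial case $y\in Q$. In this case $\theta\to0$ as $(\sigma,x)\to(\sigma_0,x_0)$, so (3.4) is automatic. We recover [2, Theorem 2.1], together with the stronger conclusion
$$\operatorname{dist}(x,D(\sigma))=(1+o(1))\,\lambda_A(F(\sigma,x)),\tag{3.9}$$
uniformly on the region (1.3).

For $\xi\ne0$, the ratio $\|\xi\|/t$ may tend to infinity, subject to (3.4). The direction of $A\xi+t\bar y$ may then approach $\operatorname{im}A$. If Robinson's condition fails, no direction in $\operatorname{im}A$ is regular, because for such a direction (1.1) coincides with Robinson's condition. The next example shows that the order of approach allowed by (3.4) cannot be improved in general.

**Example 3.1** Let $X=\mathbf R$, $\Sigma=Y=\mathbf R^2$ with the Euclidean norm, $Q=\mathbf R^2_-$, and
$$F(\sigma,x)=(\sigma_1+x,\ \sigma_2+x^2),\qquad(\sigma_0,x_0)=(0,0).$$
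A direction $\bar y$ is regular exactly when $\bar y_2>0$. Consider $x=0$ and $\sigma_1>0>\sigma_2$. For any $\delta<\bar y_2$, condition (1.3) confines $\sigma$ to an angle $|\sigma_2|\ge k\sigma_1$ with $k>0$.

Now apply Theorem 3.1 with $\bar y=(0,1)$, $\xi=-\sigma_1$ and $t=|\sigma_2|$. Since $\omega(\sigma,r)=2r$, condition (3.4) holds for all small $\sigma$ with $|\sigma_2|\ge C\sigma_1^2$, where $C$ is a suitable constant. As $Q$ is polyhedral, (1.2) holds on this parabolic region with a single constant. On the other hand, $D(\sigma)=\emptyset$ if $|\sigma_2|<\sigma_1^2$.

The quantity $\alpha_A$ also determines which sets can replace the right-hand side of (1.3) when only $y_0$ and $A$ are known.

**Proposition 3.2** *Fix $x_0\in X$, $y_0\in Q$, an operator $A$, and a set $S\subset Y$. The following are equivalent.*

*(i) The function $\alpha_A$ is bounded away from zero on $(S\setminus Q)\cap B_\varepsilon(y_0)$ for some $\varepsilon>0$.*

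*(ii) For every $\Sigma$, $\sigma_0$ and $F$ satisfying (H) with these $y_0$ and $A$, there is $c>0$ such that (1.2) holds for all $(\sigma,x)$ near $(\sigma_0,x_0)$ with $F(\sigma,x)\in S$.*

*Under (i), relation (3.9) holds uniformly for these $(\sigma,x)$.*

**Proof.** Let $\alpha_0>0$ be the bound in (i), and let $y=F(\sigma,x)\in S\setminus Q$. For $(\sigma,x)$ near $(\sigma_0,x_0)$, Proposition 3.1 applies with
$$\rho=3\operatorname{dist}(y,Q)/\alpha_0,\qquad\theta=\omega(\sigma,\|x-x_0\|+\rho)/\alpha_0\to0.$$
This gives (ii) and (3.9).

If (i) fails, there are $y^k\in S\setminus Q$ and $\mu^k\in M(y^k)$ with $y^k\to y_0$ and $\|A^*\mu^k\|\to0$. Choose $e^k$ with $\langle\mu^k,e^k\rangle=1$ and $\|e^k\|\le2$. On $\Sigma=\{0\}\cup\{1/k\mid k\ge1\}$, with $\sigma_0=0$, define
$$F(0,x)=y_0+A(x-x_0),\qquad F(1/k,x)=y^k+A(x-x_0)-\langle A^*\mu^k,x-x_0\rangle e^k.$$
Then (H) holds and $F(1/k,x_0)\in S$. However, $\langle\mu^k,F(1/k,x)\rangle=\langle\mu^k,y^k\rangle$ for all $x$. Hence $D(1/k)=\emptyset$, and (ii) fails. ■

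We close this section with a substitute for Corollary 2.1 that is valid in all Banach spaces.

**Proposition 3.3** *Let $A$ be a bounded linear operator, $y\notin Q$, $L>0$, $\alpha=\alpha_A(y)$ and $\lambda=\lambda_A(y)$.*

*(a) Suppose that $2L\lambda<\alpha$ and $F(\sigma,x)=y$. Suppose that $F(\sigma,\cdot)$ is differentiable on $B_{\alpha/L}(x)$, with $\|\frac{\partial F}{\partial x}(\sigma,z)-A\|\le L\|z-x\|$ there. Then*
$$\operatorname{dist}(x,D(\sigma))\le r_*:=\frac{2\lambda}{1+\sqrt{1-2L\lambda/\alpha}}.$$

*(b) If $2L\lambda>5\alpha$, then some mapping $G$ of the class considered in Corollary 2.1 has no values in $Q$.*

**Proof.** (a) Take $r\in(r_*,\alpha/L)$, so that $r-Lr^2/(2\alpha)>\lambda$. For $k=1,\dots,n$ put
$$\theta_k=\frac{kLr}{n\alpha},\qquad\tau_k=\frac rn(1-\theta_k).$$
For large $n$ we have $\sum_k\tau_k>\lambda$. The numbers $t_k=\tau_k/\sum_j\tau_j$ then sum to one and satisfy $t_k\lambda<\tau_k$.

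Starting from $x^0=x$, we construct points $x^k\in B_{r/n}(x^{k-1})$ with
$$F(\sigma,x^k)\in Q_k:=F(\sigma,x^{k-1})+t_k(Q-y).$$
For the point $F(\sigma,x^{k-1})$ and the set $Q_k$, the quantities in Definition 1.1 are $t_kv(y,\cdot)$, $M(y)$, $\alpha$ and $t_k\lambda$. The mapping $F(\sigma,\cdot)-A$ has Lipschitz modulus $\theta_k\alpha$ on $B_{r/n}(x^{k-1})\subset B_{kr/n}(x)$. Since $t_k\lambda/(1-\theta_k)<r/n$, Proposition 3.1 provides $x^k$.

Summing the inclusions and using convexity of $Q$, we obtain $F(\sigma,x^n)\in Q$ with $\|x^n-x\|\le r$. It remains to let $r\to r_*$.

(b) Suppose that every such $G$ takes a value in $Q$. By Corollary 2.1 and homogeneity,
$$2Lv(y,\mu)\|\mu\|\le\|A^*\mu\|^2\qquad\text{whenever } v(y,\mu)>0.\tag{3.10}$$
Take $\mu_0,\mu_1\in M(y)$. The numbers $a_i=\|A^*\mu_i\|$ are positive by (3.10). Put $m=v(y,\mu_1)/a_1$, $\theta=a_0/a_1$ and $\mu=\mu_0+\theta\mu_1$. Then
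$$v(y,\mu)\ge a_0m,\qquad\|A^*\mu\|\le2a_0,\qquad\|\mu\|\ge1-\theta.$$
Applying (3.10) to $\mu$ and to $\mu_1$ gives $2Lm(1-\theta)\le4a_0$ and $2Lm\theta\le a_0$, respectively. Hence $2Lm\le5a_0$. As $\mu_0$ and $\mu_1$ are arbitrary, $\alpha>0$, and (3.1) yields $2L\lambda\le5\alpha$. ■

For a cone $Q$, Robinson's theorem [19] has a hypothesis of the same form as (a), with the infimum of $\|A^*\mu\|$ taken over all unit vectors of the polar cone. That infimum never exceeds $\alpha_A(y)$. In Example 3.1 it is zero, whereas $\alpha_A(y)>0$ for $y_1>0>y_2$. Li and Ng [16] relax Robinson's surjectivity assumption in a different way, by imposing range conditions on the derivatives at nearby points. Both papers also prove convergence of Newton-type methods, which we do not address.

## 4 Application to Sensitivity Theory

Let $\Sigma$ be a normed space, and consider perturbations along a direction $d\in\Sigma$. Estimate (4.2) below is known from [4, Lemma 4.10] and [2, Lemma 4.1], under the additional restriction that the residual be at most a small multiple of $t$. Theorem 3.1 removes this restriction, gives a two-sided estimate, and eliminates the unbounded factor for polyhedral $Q$.

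**Lemma 4.1** *Let $Q$ be closed and convex, let $x_0\in D(\sigma_0)$, and let $F$ have a Lipschitz-continuous derivative near $(\sigma_0,x_0)$. Assume (1.1) for $\bar y=-\frac{\partial F}{\partial\sigma}(\sigma_0,x_0)d$. Then there exist $\varepsilon_1,C>0$ with the following property. Let $\sigma(t)=\sigma_0+td+o(t)$ and $\|x(t)-x_0\|\le\varepsilon_1t^{1/2}$, and put $y(t)=F(\sigma(t),x(t))$. Then for all sufficiently small $t>0$,*
$$\big|\operatorname{dist}(x(t),D(\sigma(t)))-\lambda_A(y(t))\big|\le C\,\frac{(t+\|x(t)-x_0\|)^2}t\,\lambda_A(y(t)),\tag{4.1}$$
$$\operatorname{dist}(x(t),D(\sigma(t)))\le C\Big(1+\frac{\|x(t)-x_0\|}t\Big)\operatorname{dist}(y(t),Q).\tag{4.2}$$
*If $Q$ is polyhedral, the factor in parentheses in (4.2) can be omitted.*

**Proof.** Take $\delta$ and $c$ from Theorem 3.1. Let $L$ be a Lipschitz modulus of $F'$, with the sum norm on $\Sigma\times X$. Put $\xi=x_0-x(t)$. By Taylor's formula,
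$$\|y(t)+A\xi-y_0+t\bar y\|\le o(t)+\frac L2\big(\|\sigma(t)-\sigma_0\|+\|\xi\|\big)^2\le\Big(\frac{L\varepsilon_1^2}2+o(1)\Big)t.$$
If $L\varepsilon_1^2\le\delta$, then (3.3) holds for small $t$, because $y_0\in Q$.

For small $t$ we have $\|\sigma(t)-\sigma_0\|\le(\|d\|+1)t$. Also, $\operatorname{dist}(y(t),Q)\le\|y(t)-y_0\|$, the mapping $F$ is Lipschitz-continuous near $(\sigma_0,x_0)$, and $\omega(\sigma,r)\le L(\|\sigma-\sigma_0\|+r)$. Therefore the number $\theta$ in (3.4) satisfies
$$\theta\le C_1\frac{(t+\|\xi\|)^2}t\le C_1(t^{1/2}+\varepsilon_1)^2,$$
where $C_1$ does not depend on $\varepsilon_1$ or on the curves. Choose $\varepsilon_1$ so that also $C_1\varepsilon_1^2\le1/4$. Then (3.4) holds for small $t$.

By (3.2), the distance differs from $\lambda_A(y(t))$ by at most $2\theta\lambda_A(y(t))$, which proves (4.1). In particular, the distance is at most $2\lambda_A(y(t))$. The remaining assertions follow from (3.5) and the last statement of Theorem 3.1. ■
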